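# Multiple-source adaptation with an optimal number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $k$ source models, each with loss at most $\epsilon$ on its own domain, into one predictor that is accurate on every mixture of the domains. A recent algorithm based on Hedge [1] reaches loss $\epsilon+\delta$ in $4\rho^2\ln k/\delta^2$ rounds of loss evaluation, where $\rho$ bounds the losses of all distribution-weighted ensembles. We give an algorithm that needs at most $6(1+\epsilon/\delta)\ln k+2$ rounds of comparable cost and no bound on the loss. There are instances on which it uses $O(\ln k)$ rounds while the Hedge algorithm needs $\Omega(k^2/\ln k)$. We also prove a matching lower bound. When losses are evaluated to within $k^{-1/3}\epsilon$, the best guarantee attainable in $N\le k^{1/20}$ rounds is $k^{\Theta(1/N)}\epsilon$, even for randomized algorithms that evaluate superpolynomially many arbitrary predictors in each round.

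## 1 Introduction

In multiple-source adaptation, a learner holds one trained model for each of $k$ source domains and must predict on an unknown mixture of these domains. Mansour, Mohri and Rostamizadeh [14] showed by a fixed-point argument that the models can be combined so that the loss on every mixture is essentially no larger than the worst in-domain loss $\epsilon$. The first algorithms for finding such a combination used difference-of-convex (DC) programming [10, 5], which may stop at a stationary point.

The authors of [1] obtained global convergence by running Hedge over the domains and averaging the resulting ensembles. Their bound on the number of rounds is quadratic both in the inverse accuracy $1/\delta$ and in the largest loss $\rho$ that an ensemble can have on a source. The second dependence is costly, because a model that is accurate on its own domain may be very inaccurate on another.

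We remove the dependence on $\rho$ and make the dependence on $1/\delta$ linear. Our algorithm first iterates the fixed-point map of [14]. On each source, this controls the *geometric* mean of the losses of the iterates. Averaging the iterates would only control the loss by the arithmetic mean, which can be far larger. We show that a second run of the same iteration produces input-dependent averaging weights that nearly attain the geometric mean on all sources at once. We then show that the resulting number of rounds is optimal up to a constant factor in a general model of approximate loss evaluation.

## 2 Preliminaries

**Problem setup** There are $k\ge2$ source distributions $D_i$ and a common labeling function $f$. We write $D_i(x)$ for densities with respect to a common measure $\mu$, and discard the points at which all densities vanish. The expected loss of a predictor is $L_D(h)=\mathbb E_{x\sim D}\,\ell(h(x),f(x))$. We are given models $h_i$ and numbers $\epsilon_i>0$ such that

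$$L_{D_i}(h_i)\le\epsilon_i\le\epsilon,\qquad i\in[k].$$

For $j\ne i$, the loss $L_{D_i}(h_j)$ may be infinite. The target is $D_\lambda=\sum_i\lambda_iD_i$ for an unknown $\lambda$ in the simplex $\Delta_k$.

**Distribution-weighted adaptation** For a positive vector $z\in\mathbb R^k$, not necessarily normalized, let

$$\pi_z(j\mid x)=\frac{z(j)D_j(x)}{\sum_i z(i)D_i(x)},\qquad h_z(x)=\sum_j\pi_z(j\mid x)\,h_j(x).\tag{1}$$

These are the ensembles of [14]. They depend only on ratios of densities, which a domain classifier can supply [5]. As in the analysis of [1], we take the ratios as known.

**Rounds** A round evaluates one expected loss on each of the $k$ sources. The loss may carry known nonnegative weights that depend on $x$. On a dataset, a round is one pass over the labeled source data. Section 4.2 gives a formal model.

## 3 Related works

**Multiple-source adaptation.** Besides [14, 10, 5, 1], two recent papers optimize a gate over fixed models. Zemer, Mansour and Fine [17] give a convex program for the source-free setting. Their risk certificate contains an instance-dependent residual. Cortes, Mohri and Zhong [6] treat generative models and obtain the rate $O(\sqrt{\ln k/T})$ from no-regret dynamics. In multi-group learning, Tosh and Hsu [16] use group membership to combine predictors, under bounded losses.

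**Learning by playing games.** Multiplicative-weights bounds depend on the range of the payoffs, called the width [2]. For packing problems, Klein and Young [13] showed that the width and the inverse square of the accuracy are unavoidable, in a range of parameters, for methods that average the responses of a black-box oracle. Optimistic updates give $1/T$ rates in smooth convex-concave games [15], with constants that depend on the scale of the payoffs.

**Multiplicative fixed-point iterations.** Multiplying each weight by its own payoff goes back at least to Cover's portfolio algorithm [7]. Cohen, Cousins, Lee and Yang [4] analyzed such an iteration for the John ellipsoid by combining a telescoping product with log-convexity; see also Zhao [18]. We borrow both ideas. They do not apply directly here, because $L_{D_i}(h_z)$ is not log-convex in $z$.

**Rounds of adaptivity.** Our lower bound hides a random partition and reveals it layer by layer, a technique used in [11, 3]. Its evaluation model follows statistical queries [12]. A tradeoff of the form $k^{\Theta(1/N)}$ appears in [8] for a different quantity, the sample complexity of realizable multi-distribution learning.

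### 3.1 Technical priors and our contributions

The closest result, and the best convergence guarantee we know for this problem that is logarithmic in $k$, is Theorem 4.1 of [1]. It assumes a convex loss and $0\le L_{D_i}(h_z)\le\rho$ for all $i$ and $z$. Its algorithm, DAB-HEDGE, starts from uniform weights and in each round multiplies weight $i$ by $\exp(\beta L_{D_i}(h_z)/\rho)$, where $\beta=\sqrt{\ln k/T}\le 1/2$. After $T\ge4\rho^2\ln k/\delta^2$ rounds, the average of its ensembles has loss at most $\epsilon+\delta$ on every mixture. The statement has content only when $\rho>\epsilon+\delta$, since otherwise every $h_z$ qualifies.

| | DAB-HEDGE [1] | This paper |
|---|---|---|
| Rounds | $4(\rho/\delta)^2\ln k$ | $6\frac{\epsilon+\delta}{\delta}\ln k+2$ |
| Loss bound $\rho$ | required | not required |
| Loss on $D_\lambda$ | $\epsilon+\delta$ | $(1+\delta/\epsilon)\sum_i\lambda_i\epsilon_i$ |

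Theorem 4.1 proves the right-hand column. Proposition 4.3 shows that no sharper analysis of DAB-HEDGE can close the gap, and Theorem 4.4 gives the matching lower bound.

Like the output of DAB-HEDGE, our predictor is a pointwise convex combination of $h_1(x),\dots,h_k(x)$ whose coefficients depend only on density ratios. Neither output need be a single $h_z$. The difference is that our weights on the iterates vary with $x$.

## 4 Gated Fixed-Point Iteration

Algorithm 1 has two phases of $T$ rounds each. The first produces $T$ ensembles, and each source scores each ensemble by its inverse loss. The second determines whose scores to use at each input. The algorithm has no learning rate. The parameter $\eta$ allows for evaluation error and keeps the weights positive. With exact evaluations it can be arbitrarily small.

---

**Algorithm 1: GATED-FP**

**Input:** models $h_i$ and bounds $\epsilon_i$; a positive prior $p\in\Delta_k$; an integer $T\ge1$; slack $\eta>0$.

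*Phase 1.* Set $z_1(i)=p_i/\epsilon_i$. For $t=1,\dots,T$:

1. Form $g_t=h_{z_t}$, and write $e_t(x)=\ell(g_t(x),f(x))$.
2. For each $i$, obtain $a_t(i)>0$ with $L_{D_i}(g_t)\le a_t(i)\le L_{D_i}(g_t)+\eta\epsilon_i$.
3. Set $z_{t+1}(i)=z_t(i)\,a_t(i)/\epsilon_i$.

*Scores.* Set $A_i=\prod_{t}a_t(i)^{1/T}$ and $r_t(i)=A_i/a_t(i)$.

*Phase 2.* Set $w_1(i)=p_i/A_i$. For $s=1,\dots,T$:

1. Define $c_{s,t}(x)=\sum_j\pi_{w_s}(j\mid x)\,r_t(j)$ and $M_s(i)=\frac1T\sum_t\mathbb E_{x\sim D_i}[c_{s,t}(x)e_t(x)]$.
2. For each $i$, obtain $b_s(i)>0$ with $M_s(i)\le b_s(i)\le M_s(i)+\eta A_i$.
3. Set $w_{s+1}(i)=w_s(i)\,b_s(i)/A_i$.

**Output:** with $\bar\pi=\frac1T\sum_{s=1}^T\pi_{w_s}$, the ensemble

$$\hat h(x)=\frac{\sum_t\alpha_t(x)g_t(x)}{\sum_t\alpha_t(x)},\qquad\text{where}\quad \alpha_t(x)=\prod_j r_t(j)^{\bar\pi(j\mid x)}.$$

---

Given the predictions and the density ratios, the algorithm takes $O(kT)$ operations per labeled point, the same order as $T$ rounds of DAB-HEDGE. For Phase 2, compute the $k$ numbers $m_j(x)=\frac1T\sum_tr_t(j)e_t(x)$ once. Then $M_s(i)=\mathbb E_{D_i}\sum_j\pi_{w_s}(j\mid x)m_j(x)$, which costs $O(k)$ per point. Evaluating $\hat h$ at a new input also takes $O(kT)$ operations and uses no labels.

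We need one assumption, which is part of the framework of [14].

**Assumption 1 (Nonnegative convex loss):** The loss $\ell$ takes values in $[0,\infty)$, and $\ell(\cdot,y)$ is convex for every label $y$.

Convexity can be dropped if randomized predictions are allowed. In that case, read each convex combination as a random choice among the $h_j(x)$. The expected loss is linear in the choice probabilities, so the theorem applies. This covers the 0-1 loss.

**Theorem 4.1.** *Under Assumption 1, the output of Algorithm 1 satisfies*

$$\sum_{i=1}^kp_i\left(\frac{L_{D_i}(\hat h)}{\epsilon_i}\right)^{T/2}\le(1+\eta)^T.\tag{2}$$

*In particular, if $p$ is uniform, then for every $\lambda\in\Delta_k$,*

$$L_{D_\lambda}(\hat h)\le(1+\eta)^2\,k^{2/T}\sum_i\lambda_i\epsilon_i.\tag{3}$$

*If also $(1+\eta)^6\le1+\delta/\epsilon$ and $T=\lceil3\ln k/\ln(1+\delta/\epsilon)\rceil$, then the algorithm uses at most $6(1+\epsilon/\delta)\ln k+2$ rounds, and for every $\lambda\in\Delta_k$,*

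$$L_{D_\lambda}(\hat h)\le(1+\delta/\epsilon)\sum_i\lambda_i\epsilon_i\le\epsilon+\delta .$$

*Proof.* We bound the geometric means in each phase and then relate them to the loss of $\hat h$.

*Phase 1.* We begin with the convexity argument of [14]. For every positive $z$, Eq. (1) gives

$$\begin{aligned}\sum_iz(i)L_{D_i}(h_z)&\le\int\Big(\sum_iz(i)D_i(x)\Big)\sum_j\pi_z(j\mid x)\,\ell(h_j(x),f(x))\,d\mu\\&=\sum_jz(j)L_{D_j}(h_j)\le\sum_jz(j)\epsilon_j .\end{aligned}$$

Hence all losses in Phase 1 are finite, and $\sum_iz_t(i)a_t(i)\le(1+\eta)\sum_iz_t(i)\epsilon_i$. The telescoping bound of Lemma A.1 yields

$$\sum_ip_i(A_i/\epsilon_i)^T\le(1+\eta)^T.\tag{4}$$

*Phase 2.* By the definition of $\pi_{w_s}$,

$$\Big(\sum_iw_s(i)D_i(x)\Big)c_{s,t}(x)=\sum_jw_s(j)D_j(x)\,r_t(j).$$

Multiply by $e_t(x)$, integrate, and average over $t$. Since $r_t(j)L_{D_j}(g_t)\le A_j$, we obtain

$$\sum_iw_s(i)M_s(i)=\frac1T\sum_t\sum_jw_s(j)\,r_t(j)L_{D_j}(g_t)\le\sum_jw_s(j)A_j .$$

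Thus every $M_s(i)$ is finite, and $\sum_iw_s(i)b_s(i)\le(1+\eta)\sum_iw_s(i)A_i$. Let $B_i=\prod_sb_s(i)^{1/T}$. A second application of Lemma A.1 yields

$$\sum_ip_i(B_i/A_i)^T\le(1+\eta)^T.\tag{5}$$

*The output.* We claim that $L_{D_i}(\hat h)\le B_i$ for every $i$. The scores satisfy $\prod_tr_t(j)=1$ for each $j$, so $\prod_t\alpha_t(x)=1$. The inequality of arithmetic and geometric means gives $\sum_t\alpha_t(x)\ge T$. By convexity and nonnegativity of the loss,

$$\ell(\hat h(x),f(x))\le\frac{\sum_t\alpha_t(x)e_t(x)}{\sum_t\alpha_t(x)}\le\frac1T\sum_t\alpha_t(x)e_t(x).\tag{6}$$

The weighted inequality of arithmetic and geometric means, applied once for each $s$, gives

$$\alpha_t(x)=\prod_s\Big(\prod_jr_t(j)^{\pi_{w_s}(j\mid x)}\Big)^{1/T}\le\prod_sc_{s,t}(x)^{1/T}.\tag{7}$$

Let $\nu_i$ be the nonnegative measure on pairs $(x,t)$ with density $D_i(x)e_t(x)/T$ with respect to $\mu$ times counting measure. By (6), (7) and Hölder's inequality with $T$ equal exponents,

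$$L_{D_i}(\hat h)\le\int\prod_sc_{s,t}(x)^{1/T}d\nu_i\le\prod_s\Big(\int c_{s,t}(x)\,d\nu_i\Big)^{1/T}=\prod_sM_s(i)^{1/T}\le B_i .$$

This proves the claim.

*Conclusion.* The Cauchy–Schwarz inequality, (4) and (5) give

$$\sum_ip_i\Big(\frac{B_i}{\epsilon_i}\Big)^{T/2}=\sum_ip_i\Big(\frac{A_i}{\epsilon_i}\Big)^{T/2}\Big(\frac{B_i}{A_i}\Big)^{T/2}\le(1+\eta)^T,$$

which proves (2). For uniform $p$, keeping one term of (2) gives $L_{D_i}(\hat h)\le(1+\eta)^2k^{2/T}\epsilon_i$. Averaging with weights $\lambda_i$ proves (3).

Finally, let $\gamma=\delta/\epsilon$. The stated parameters give $(1+\eta)^2\le(1+\gamma)^{1/3}$ and $k^{2/T}\le(1+\gamma)^{2/3}$. Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)$, the number of rounds is $2T\le6(1+1/\gamma)\ln k+2$. □

Inequality (2) also gives a bound that does not involve $k$ and improves when the unknown mixture is close to the prior.

**Corollary 4.2.** *Under Assumption 1, if $T\ge2$, then for every $\lambda\in\Delta_k$,*

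$$L_{D_\lambda}(\hat h)\le(1+\eta)^2\Big(\max_i\frac{\lambda_i}{p_i}\Big)^{2/T}\epsilon .$$

*Proof.* Let $R_i=L_{D_i}(\hat h)/\epsilon_i$. By Jensen's inequality, $L_{D_\lambda}(\hat h)\le\epsilon\sum_i\lambda_iR_i\le\epsilon\big(\sum_i\lambda_iR_i^{T/2}\big)^{2/T}$. Bound $\lambda_i$ by $p_i\max_j(\lambda_j/p_j)$ and apply (2). □

### 4.1 Gating versus Averaging

When the $\epsilon_i$ are equal, Phase 1 iterates the map $z(i)\mapsto z(i)L_{D_i}(h_z)$ of [14], up to normalization and smoothing. Section 4.1 of [1] leaves the behavior of this iteration open. Inequality (4) gives a guarantee for it: from a uniform start, the geometric mean of its losses on each source is at most $(1+\eta)k^{1/T}\epsilon$.

The next example shows that Phase 2 cannot be replaced by plain averaging. It also shows that the quadratic dependence of DAB-HEDGE on $\rho/\delta$ is attained, up to logarithmic factors.

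**Proposition 4.3** (Slow convergence of averages)**.** *For every $k\ge3$ and $\epsilon>0$ there is an instance with absolute loss, $L_{D_i}(h_i)=\epsilon$ for all $i$, and $\sup_{i,z}L_{D_i}(h_z)=k\epsilon$, on which the following hold.*

*(a) For all positive $z_1,\dots,z_T$ with $z_1$ uniform, the average $\frac1T\sum_th_{z_t}$ has loss at least $\epsilon+\frac{(k-1)\epsilon}{2T}$ on $D_k$.*

*(b) The output of DAB-HEDGE with $\beta=\sqrt{\ln k/T}$ and $\rho\ge k\epsilon$ has loss at least $\epsilon+\frac{(k-1)\epsilon}{4\sqrt{T\ln k}}$ on $D_k$.*

*Proof.* Take points $x_1,\dots,x_{k-1},y_1,\dots,y_k$ and let $f=0$. For $j<k$, let $D_j(x_j)=D_k(x_j)=\frac1{2(k-1)}$. Put the remaining mass of each $D_i$ on $y_i$. Let $h_j(x_j)=2(k-1)\epsilon$ for $j<k$, let $h_k(y_k)=2\epsilon$, and let all other predictions be zero. Then $L_{D_i}(h_i)=\epsilon$ for all $i$. With $u_j=z(j)/(z(j)+z(k))$,

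$$L_{D_j}(h_z)=u_j\epsilon\quad(j<k),\qquad L_{D_k}(h_z)=\Big(1+\sum_{j<k}u_j\Big)\epsilon .$$

All predictions are nonnegative, so the loss of an average equals the average of the losses. Part (a) follows because every $u_j$ equals $1/2$ in the first round.

Under DAB-HEDGE, $\ln(z(k)/z(j))$ starts at zero and grows by at most $\beta$ per round. So $u_j\ge1/(1+e)>1/4$ in every round $t$ with $t-1\le1/\beta$. Since $1/\beta\le T$, there are at least $1/\beta$ such rounds. The excess loss is therefore at least $(k-1)\epsilon/(4\beta T)$, which proves (b). □

To reach loss $2\epsilon$ on this instance, DAB-HEDGE needs at least $(k-1)^2/(16\ln k)$ rounds. Algorithm 1 needs at most $12\ln k+2$.

### 4.2 How Many Rounds Are Necessary?

Consider an algorithm that knows the $D_i$, the $h_i$, the loss $\ell$ and the common bound $\epsilon_i=\epsilon$, and that learns about $f$ only through queries. A *query* consists of finitely many arbitrary predictors $g_u$ and weight functions $c_u\ge0$ with $\sum_uc_u(x)\le1$. Its value is the vector

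$$V(i)=\mathbb E_{x\sim D_i}\sum_uc_u(x)\,\ell(g_u(x),f(x)),\qquad i\in[k].$$

A *$\tau$-oracle* may return any vector within $\tau\epsilon$ of $V$ in every coordinate. An *$N$-round algorithm* submits $N$ batches of queries, each chosen after seeing the earlier answers. It then outputs an arbitrary predictor.

**Theorem 4.4.** *There is an absolute constant $k_0$ such that the following hold for $k\ge k_0$, $\epsilon>0$, $1\le N\le k^{1/20}$ and $\tau=k^{-1/3}$.*

*(a) If $N\ge20$, Algorithm 1 can be run in at most $N$ rounds with one query per round so that, under Assumption 1 and for every $\tau$-oracle,*

$$\max_\lambda L_{D_\lambda}(\hat h)\le k^{7/N}\epsilon .$$

*(b) For every randomized $N$-round algorithm that makes at most $\exp(k^{1/20})$ queries, there are an instance satisfying Assumption 1 and a $\tau$-oracle such that, with probability at least $1-1/k$, its output $h$ satisfies*

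$$\max_\lambda L_{D_\lambda}(h)\ge k^{1/(100N)}\epsilon .$$

*If $N\ge\ln k$, every predictor has loss at most $3\epsilon$ on every source of this instance.*

The proof is in Appendix B. For $N<20$, the uniform ensemble has loss at most $k\epsilon$ by the first display in the proof of Theorem 4.1. So the optimal factor is $k^{\Theta(1/N)}$ throughout the stated range.

**Corollary 4.5.** *For large $k$ and $k^{-1/25}\le\delta/\epsilon\le1$, the number of rounds needed in the model of Theorem 4.4 to guarantee loss $\epsilon+\delta$ on every mixture is $\Theta\big((\epsilon/\delta)\ln k\big)$.*

*Proof.* Let $\gamma=\delta/\epsilon$. For $N=\lceil14\ln k/\gamma\rceil$, part (a) gives a factor of at most $e^{\gamma/2}\le1+\gamma$. For $N\le\ln k/(100\gamma)$, part (b) gives a factor of at least $e^\gamma>1+\gamma$. In both cases $N\le k^{1/20}$ when $k$ is large. □

The lower bound uses the tolerance of the oracle, although in Corollary 4.5 that tolerance is polynomially smaller than $\delta$. We do not claim optimality for exact evaluations, or for values of $\delta/\epsilon$ below the stated range. Theorem 4.1 holds in both cases.

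## A Telescoping bound for multiplicative iterations

The following is the telescoping step of [4, 18], with a prior and a slack term.

**Lemma A.1.** *Let $p\in\Delta_k$ and $d,u_1,\dots,u_T\in\mathbb R^k$ be positive vectors. Define $v_1(i)=p_i/d_i$ and $v_{t+1}(i)=v_t(i)u_t(i)/d_i$. Suppose that for every $t\le T$,*

$$\sum_iv_t(i)u_t(i)\le(1+\eta)\sum_iv_t(i)d_i .$$

*Then $\sum_ip_i\prod_{t=1}^T\big(u_t(i)/d_i\big)\le(1+\eta)^T$.*

*Proof.* Let $\Phi_t=\sum_iv_t(i)d_i$. Then $\Phi_1=1$ and $\Phi_{t+1}=\sum_iv_t(i)u_t(i)\le(1+\eta)\Phi_t$. The sum in the conclusion equals $\Phi_{T+1}$. □

## B Proof of Theorem 4.4

Throughout, $k$ is at least a sufficiently large absolute constant.

### B.1 Upper bound

Take $p$ uniform, $T=\lfloor N/2\rfloor\ge10$ and $\eta=1/T$.

In Phase 1, query $g_t$ with weight one. The error is at most $\tau\epsilon\le\eta\epsilon/3$. Adding $2\eta\epsilon/3$ to the answer gives a valid $a_t(i)$ with $a_t(i)\ge\eta\epsilon/3$. Together with (4), this shows

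$$\eta\epsilon/3\le A_i\le(1+\eta)k^{1/T}\epsilon\le2k^{1/10}\epsilon,\qquad r_t(i)\le C:=6k^{1/10}/\eta .$$

In round $s$ of Phase 2, query $g_1,\dots,g_T$ with weights $c_{s,t}/(CT)$, which sum to at most one. Multiplying the answer by $C$ estimates $M_s(i)$ to within $C\tau\epsilon$. Since $54k^{1/10}T^3\le54k^{1/4}\le k^{1/3}$, we have

$$C\tau\epsilon\le\eta^2\epsilon/9\le\eta A_i/3 .$$

Adding $2\eta A_i/3$ therefore gives a valid $b_s(i)$. By (3), the loss on every mixture is at most $(1+1/T)^2k^{2/T}\epsilon\le k^{3/T}\epsilon\le k^{7/N}\epsilon$. □

### B.2 Lower bound

We use Hoeffding's inequality for sampling without replacement [9]. It states that the mean of a fixed $[0,1]$-valued function over a uniformly random $n$-element subset of a finite set differs from its mean over the whole set by more than $\xi$ with probability at most $2e^{-2n\xi^2}$.

**Sources and models.** The inputs are the two-element subsets of $[k]$. The source $D_i$ is uniform on the $k-1$ pairs containing $i$. Predictions lie in $[-1,1]$, labels are real, and

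$$\ell(v,y)=(|y|-vy)/2 .$$

This loss is nonnegative and affine in $v$. At a pair $\{i,j\}$ with $i<j$, read $v$ as placing probability $(1-v)/2$ on $i$ and $(1+v)/2$ on $j$. A negative label declares $i$ correct, and a positive label declares $j$ correct. The loss is the cost $|y|$ times the probability placed on the incorrect element.

The model $h_i$ places probability one on $i$ at every pair containing $i$, and predicts zero elsewhere.

**Labels.** Set

$$m=2N+2,\qquad q=k^{1/(10m)},\qquad n_t=\lceil k^{4/5}q^{m-t}\rceil\quad(0\le t\le m).$$

Then $K:=\sum_tn_t\le2(m+1)k^{9/10}\le10k^{19/20}\le k$, and

$$k^{1/(40N)}\le q\le k^{1/40},\qquad\Big|\frac{n_{t-1}}{n_t}-q\Big|\le qk^{-4/5}.\tag{8}$$

Choose a uniformly random partition of $[K]$ into classes $H_0,\dots,H_m$ of sizes $n_0,\dots,n_m$. For $i\in H_{t-1}$ and $j\in H_t$, label $\{i,j\}$ so that $j$ is correct and the cost is $(k-1)\epsilon/n_t$. Give all other pairs label zero.

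If $i\in H_t$ with $t<m$, then $L_{D_i}(h_i)=\epsilon$. For all other $i$, it is zero. So every partition defines a valid instance.

**Values of queries.** Given a query and $i\ne j$, let $P(i,j)\in[0,1]$ be the sum over $u$ of $c_u(\{i,j\})$ times the probability that $g_u(\{i,j\})$ places on $i$. Set $P(i,i)=1/2$. For a set $S$, write $P(i,S)$ and $P(S,i)$ for the means of $P(i,j)$ and $P(j,i)$ over $j\in S$. Then $V(i)=0$ for $i>K$, and for $i\in H_t$,

$$\frac{V(i)}\epsilon=P(i,H_{t+1})+\frac{n_{t-1}}{n_t}P(H_{t-1},i).\tag{9}$$

Here and in (10), the first term is omitted when $t=m$ and the second when $t=0$.

If $N\ge\ln k$, then $q\le e^{1/20}$, so (8) and (9) give $V(i)\le3\epsilon$. This proves the last sentence of part (b).

**An idealized run.** For $0\le s\le N+1$, let $U_s=H_s\cup\dots\cup H_{m-s}$. Let $\mathcal F_s$ consist of the algorithm's random coins and the classes $H_t$ with $t<s$ or $t>m-s$. Then $\mathcal F_s$ determines $U_s$. Conditionally on $\mathcal F_s$, each remaining class $H_t$ is a uniformly random $n_t$-element subset of $U_s$.

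Put $H_t^s=U_s$ for $s\le t\le m-s$, and $H_t^s=H_t$ otherwise. For a query with array $P$, define $W_s(i)=0$ for $i>K$, and

$$W_s(i)=P(i,H^s_{t+1})+q\,P(H^s_{t-1},i)\qquad(i\in H_t).\tag{10}$$

In the idealized run, each query of round $s+1$ is answered by $\epsilon W_s$. We may assume that the algorithm respects its query budget and outputs a predictor on every sequence of answers, so this run is well defined.

We claim that the coins and the answers of the first $s$ rounds are determined by $\mathcal F_s$. This is clear for $s=0$. If it holds for some $s<N$, then the queries of round $s+1$ are determined by $\mathcal F_s$, as are all the sets $H_t^s$. There are two cases for $i\in[K]$.

- If $i\notin U_{s+1}$, then $\mathcal F_{s+1}$ specifies the class of $i$, and hence $W_s(i)$.
- If $i\in U_{s+1}$, both neighboring classes lie in $U_s$. So $W_s(i)=P(i,U_s)+qP(U_s,i)$, whichever class contains $i$.

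This proves the claim by induction. In particular, the output $h$ is determined by $\mathcal F_N$. We treat it as one more query, with weight one and $s=N$.

**Accuracy of the idealized answers.** Let $\xi=k^{-3/8}$. Fix a query with index $s$, a source $i\in[K]$ and a class index $s\le t\le m-s$. Conditionally on $\mathcal F_s$, the functions $P(i,\cdot)$ and $P(\cdot,i)$ are fixed. So each of the inequalities

$$|P(i,H_t)-P(i,U_s)|\le\xi,\qquad|P(H_t,i)-P(U_s,i)|\le\xi\tag{11}$$

fails with probability at most $2e^{-2n_t\xi^2}\le2\exp(-2k^{1/20})$.

The array of the output satisfies $P(i,j)+P(j,i)=1$. Hence the function $i\mapsto P(i,U_N)$, which is determined by $\mathcal F_N$, has mean $1/2$ on $U_N$. With the same bound on the failure probability,

$$\frac1{n_{N+1}}\sum_{i\in H_{N+1}}P(i,U_N)\le\frac12+\xi.\tag{12}$$

There are $O(k^2)\exp(k^{1/20})$ inequalities in (11) and (12) altogether. So the event $\mathcal E$ that all of them hold has probability at least $1-1/k$. On $\mathcal E$, Eqs. (8)–(11) show that every query, including the output, satisfies

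$$\Big|\frac{V(i)}\epsilon-W_s(i)\Big|\le\xi+q\xi+qk^{-4/5}\le3q\xi\le3k^{-7/20}\le\tau\qquad\text{for all } i.\tag{13}$$

Define the actual oracle to return the idealized answer when that answer is within tolerance, and the exact value otherwise. This is a $\tau$-oracle for every partition. On $\mathcal E$, the actual run coincides with the idealized run.

**Loss of the output.** We have $U_N=H_N\cup H_{N+1}\cup H_{N+2}$. So for $i\in H_{N+1}$, the output satisfies

$$W_N(i)=P(i,U_N)+qP(U_N,i)=q-(q-1)P(i,U_N).$$

Let $\lambda$ be uniform on $H_{N+1}$. On $\mathcal E$, (12) and (13) give

$$\frac{L_{D_\lambda}(h)}\epsilon\ge\frac{1+q}2-4q\xi\ge q^{1/2}-4k^{-7/20}.$$

By (8) and $N\le k^{1/20}$,

$$q^{1/2}-q^{2/5}\ge q^{1/10}-1\ge\frac{\ln k}{400N}\ge4k^{-7/20}.$$

Therefore $L_{D_\lambda}(h)\ge q^{2/5}\epsilon\ge k^{1/(100N)}\epsilon$ on $\mathcal E$.

The event $\mathcal E$ has probability at least $1-1/k$ over the partition and the coins. Hence for some fixed partition it has probability at least $1-1/k$ over the coins alone. That partition and its oracle prove part (b). □
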